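# Minimax-optimal approximation of the BdryMatérn kernel on arbitrary domains via reversed path integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BdryMatérn Gaussian process of Ding, Mak and Wu builds boundary information on an irregular domain into a Matérn model. Its kernel must be approximated by simulation, and their error bound for $m$ Brownian paths is $m^{-\nu/(2\nu+d)}$, where $\nu$ is the smoothness and $d$ the dimension. We derive a reversed path integral form of the kernel, which leads to an explicit positive definite estimator. For Dirichlet boundaries, its $L^2$ error is of order $m^{-1/2}$ for $d=2,3$, $(\log m/m)^{1/2}$ for $d=4$, and $m^{-1/(d-2)}$ for $d\ge5$, uniformly over all open subsets of the unit cube. We prove a matching lower bound for every algorithm that explores the domain with $m$ adaptively started paths. It shows in particular that the earlier rate cannot hold in its stated generality when $d\ge6$. For Neumann and Robin boundaries on Lipschitz domains with $d\le3$, our estimator has rate $m^{-1/2}$, up to a logarithm when $d=3$. On smooth domains, a collocation variant converges faster than $m^{-1/2}$ in every dimension.

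## 1. Introduction

Gaussian process (GP) surrogates for expensive simulators are usually trained on few runs, so prior knowledge of the response is valuable. One common form of such knowledge is a Dirichlet, Neumann or Robin condition on the boundary of the input domain $\mathcal X\subset\mathbb R^d$. Boundary conditions have been built into GPs through product kernels [9], Laplacian eigenfunctions [21], distance functions [7] and conditioning on a continuum [17].

Ding, Mak and Wu [10] impose the boundary condition on the stochastic partial differential equation (SPDE) of a Matérn GP. They express the resulting *BdryMatérn kernel* $k_{\nu,\mathcal B}$ as a path integral, and approximate it by B-spline regression on $m$ simulated Brownian paths. For connected domains whose boundary is twice differentiable almost everywhere, and for $\nu>\max(2,d/2)$, their Theorem 4.4 states that with high probability
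$$\|\hat k-k_{\nu,\mathcal B}\|_{L^2(\mathcal X\times\mathcal X)}=O\big(m^{-\nu/(2\nu+d)}\big).\tag{1}$$
We know of no later improvement of this bound.

The bound has two limitations. First, it is always slower than $m^{-1/2}$. It equals the minimax rate of nonparametric regression, but a path carries more information than a noisy function value. Second, its proof uses Sobolev regularity of order $\nu+d/2$ up to the boundary, which an irregular domain need not provide.

We determine the optimal rate for Dirichlet boundaries, with no assumption on the boundary. It is
$$\varepsilon_m=\begin{cases}m^{-1/2},&d=2,3,\\ (\log m/m)^{1/2},&d=4,\\ m^{-1/(d-2)},&d\ge5.\end{cases}\tag{2}$$
Our results hold for every $\nu>2$ and are summarized below.

| Boundary | Domain | $L^2$ error | Result |
|---|---|---|---|
| Dirichlet | any open subset of the cube | $\varepsilon_m$, minimax optimal | Theorems 4.2, 4.3 |
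| Neumann, Robin | Lipschitz, $d=2$ | $m^{-1/2}$ | Theorem 4.2 |
| Neumann, Robin | Lipschitz, $d=3$ | $(\log m/m)^{1/2}$ | Theorem 4.2 |
| all three | smooth, any $d\ge 2$ | $(\log m/m)^{1/2+(\nu-2)/d}$ | Theorem 5.1 |

The rate $\varepsilon_m$ is polynomially faster than (1) when $\nu(d-4)<d$, and hence whenever $d\le4$. When $\nu(d-4)>d$, we show that no path-based algorithm attains (1) on all the domains admitted in [10].

Section 2 reviews the model and related work. Section 3 derives the reversed path integral. Section 4 presents the estimator with upper and lower error bounds. Section 5 treats smooth domains, and Section 6 concludes.

## 2. Background & Motivation

We first fix notation for the model, then discuss existing approximation methods.

### 2.1. The Matérn and BdryMatérn Kernels

Throughout, $d\ge2$, $\nu>2$, $\kappa>0$, and $\mathcal X\subseteq(0,1)^d$ is nonempty and open. We write $\lesssim$ for an inequality up to a constant and $\mathbb B(z,r)$ for an open ball. The Matérn kernels are normalized as
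$$k_s(x,x')=(2\pi)^{-d}\int_{\mathbb R^d}\frac{e^{\mathrm i\omega\cdot(x-x')}}{(\kappa^2+|\omega|^2)^{s+d/2}}\,d\omega,\qquad s>0.$$
They are bounded, continuous and pointwise positive.

Let $L=\kappa^2-\Delta$, and let $\Phi$ be its decaying fundamental solution. It is positive and radially decreasing, with $\int\Phi=\kappa^{-2}$, and we also write $\Phi(s)$ for its radial profile. Put $\Gamma(s)=s^{2-d}$ for $d\ge3$ and $\Gamma(s)=\log(2/s)$ for $d=2$. Then
$$\Phi(s)\asymp\Phi(s/2)\asymp\Gamma(s)\quad(0<s\le\sqrt d),\qquad \Phi(x)+|\nabla\Phi(x)|\lesssim|x|^{1-d}e^{-\kappa|x|/2}.\tag{3}$$
If $W\sim\mathrm{GP}\{0,k_{\nu-2}\}$, then $Z=\Phi*W$ is the Matérn GP with kernel $k_\nu$, and $\mathrm{Cov}\{Z(x),W(y)\}=k_{\nu-1}(x,y)$.

The BdryMatérn GP is the weak solution of $Lf=W$ on $\mathcal X$ in one of two settings.

- **Dirichlet.** The set $\mathcal X$ is arbitrary, and $f=0$ on $\partial\mathcal X$ in the sense of $H^1_0(\mathcal X)$.
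- **Robin.** The set $\mathcal X$ is a connected Lipschitz domain, and $\partial_nf+cf=0$ on $\partial\mathcal X$. Here $n$ is the outward normal and $c\ge0$ is bounded and measurable. The Neumann case is $c=0$.

Thus $f=GW$, where $G$ is the Green's operator, and $k_{\nu,\mathcal B}$ is the covariance of $f$. The operator $G$ has a symmetric nonnegative kernel, which we extend by zero outside $\mathcal X\times\mathcal X$. It satisfies
$$G1\le\kappa^{-2},\qquad\|Gg\|_{H^1(\mathcal X)}\le C(\kappa)\|g\|_{L^2(\mathcal X)}.\tag{4}$$

We regard $W$, $Z$ and $f$ as deterministic functions with values in the Hilbert space $\mathbb H$ spanned by the variables $W(y)$. The symbols $\mathbb E$ and $\mathbb P$ refer only to simulation. An $\mathbb H$-valued function $F$ has kernel $k_F(x,x')=\langle F(x),F(x')\rangle$. With $\|\cdot\|_2$ the norm of $L^2(\mathcal X;\mathbb H)$, the Cauchy–Schwarz inequality gives
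$$\|k_F-k_{\nu,\mathcal B}\|_{L^2(\mathcal X\times\mathcal X)}\le\|F-f\|_2\big(2\|f\|_2+\|F-f\|_2\big).\tag{5}$$

### 2.2. Existing Work on Path-Based Approximation

**Regression-based approaches:** The method of [10], like that of [1] for random PDEs, treats a path started at $u$ as a noisy evaluation at $u$ and smooths these evaluations. Its accuracy therefore depends on the regularity of the solution near the boundary.

**Reversed-walk approaches:** By symmetry of the Green's function, walks can start at the sources and then serve all evaluation points. This idea is known from Sabelfeld's global random walks [20] and from the reverse walk on spheres of Qi et al. [18], and our estimator rests on it. Boundary value caching [16] also shares samples through the fundamental solution, and clamps its singularity. Ho and Owen [14] accelerate evaluation at a single point by randomized quasi-Monte Carlo. To our knowledge, this literature contains neither global rates that are uniform over domains nor matching lower bounds.

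**Complexity bounds:** Heinrich [13] studies the randomized complexity of elliptic equations on a fixed smooth domain, where the information consists of values of the data. In our problem the data are known and the domain is what the paths reveal. Our lower bound combines Bakhvalov's averaging argument [3] with the critically perforated domains of homogenization theory [6, 19].

## 3. The Reversed Path Integral Form

We attach a random linear functional $\Lambda_y$ to each starting point $y\in\mathbb R^d$. For $y\notin\mathcal X$, set $\Lambda_y\phi=\phi(y)$. For $y\in\mathcal X$, the definition depends on the setting.

In the Dirichlet setting, let $B$ be Brownian motion with generator $\Delta$ started at $y$, and let $\tau$ be its exit time from $\mathcal X$. Set
$$e_t=e^{-\kappa^2t}1_{\{t<\tau\}},\qquad\Lambda_y\phi=e^{-\kappa^2\tau}\phi(B_\tau).$$

In the Robin setting, let $B$ be reflecting Brownian motion with generator $\Delta$. By [4, 5], it is a strong Markov process on $\overline{\mathcal X}$, and $B_t+\int_0^tn(B_s)\,d\ell_s$ is a Brownian motion. Here the local time $\ell$ has the surface measure $S$ as its Revuz measure. Set
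$$e_t=\exp\Big(-\kappa^2t-\int_0^tc(B_s)\,d\ell_s\Big),\qquad\Lambda_y\phi=\int_0^\infty e_t\,(\partial_n\phi+c\phi)(B_t)\,d\ell_t.$$
The transition density of $B$ is at most $C(1\vee t^{-d/2})e^{-|x-y|^2/(Ct)}$ [8, Theorem 3.2.9]. Hence, for $g\ge0$ and $y\in\overline{\mathcal X}$,
$$\mathbb E_y\int_0^\infty e^{-\kappa^2t}g(B_t)\,d\ell_t\lesssim\int_{\partial\mathcal X}\Gamma(|y-b|)\,g(b)\,dS(b).\tag{6}$$

In both settings, $Gg(y)=\mathbb E_y\int_0^\infty e_t\,g(B_t)\,dt$ for almost every $y\in\mathcal X$ [12, Sections 4.4 and 6.1]. Itô's formula therefore gives, for $\phi\in C_b^2(\mathbb R^d)$,
$$\phi(y)=GL\phi(y)+\mathbb E\Lambda_y\phi\qquad\text{for almost every }y\in\mathbb R^d.\tag{7}$$
Applying (7) to both arguments of $k_\nu$ gives the Dirichlet path integral of [10, Theorem 3.1], whose paths start at $x$ and $x'$. Their Robin formula omits the operator $\partial_n+c$ required by (7), so we take the SPDE as the definition of the kernel.

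We apply (7) to the fundamental solution instead. Fix a nonzero radial function $0\le\rho\in C_c^\infty(\mathbb B(0,1))$. For $0<h\le1$, let $\rho_h$ be the multiple of $\rho(\cdot/h)$ with $\int\rho_h(z)\cosh(\kappa z_1)\,dz=1$. Then $0\le1-\int\rho_h\le\kappa^2h^2/2$.

The spherical means about $x$ of a solution of $Lv=0$ are $v(x)$ times the spherical means of $\cosh(\kappa z_1)$ about $0$. Consequently,
$$\rho_h*v(x)=v(x)\quad\text{if }Lv=0\text{ near }\overline{\mathbb B}(x,h).\tag{8}$$
The smooth function $\Phi_h=\rho_h*\Phi$ thus equals $\Phi$ on $\{|x|>h\}$, and $L\Phi_h=\rho_h$. Define
$$\Psi^h_y(x)=\Lambda_y[\Phi_h(x-\cdot)],\qquad\psi(x,y)=\mathbb E\Lambda_y[\Phi(x-\cdot)].$$

**Theorem 3.1 (Reversed path integral).** *In both settings, for $x\in\mathcal X$ and $0<h\le1$,*
$$\int_{\mathbb R^d}\mathbb E[\Psi_y^h(x)]\,W(y)\,dy=\rho_h*(Z-f)(x).\tag{9}$$
*Moreover, for $x,x'\in\mathcal X$,*
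$$\begin{aligned}k_{\nu,\mathcal B}(x,x')={}&k_\nu(x,x')-\int\psi(x,y)k_{\nu-1}(y,x')\,dy-\int\psi(x',y)k_{\nu-1}(y,x)\,dy\\&+\iint\psi(x,y)k_{\nu-2}(y,y')\psi(x',y')\,dy\,dy'.\end{aligned}$$

*Proof.* Taking $\phi=\Phi_h(x-\cdot)$ in (7) gives
$$\mathbb E\Psi^h_y(x)=\Phi_h(x-y)-G[\rho_h(x-\cdot)](y).$$
Both terms are integrable in $y$. Integrating against $W(y)$ and using the symmetry of $G$ yields (9).

Now take $h<\mathrm{dist}(x,\partial\mathcal X)$. The functional $\Lambda_y$ uses only values and derivatives at points outside $\mathcal X$, so $\mathbb E\Psi_y^h(x)=\psi(x,y)$. Since $L(Z-f)=0$ on $\mathcal X$, equations (8) and (9) give $f(x)=Z(x)-\int\psi(x,y)W(y)\,dy$. Taking covariances completes the proof. ∎

The paths in this formula do not depend on $x$ or $x'$, so one sample serves every pair of inputs.

## 4. Approximation of the BdryMatérn Kernel

We first construct the estimator, then bound its error, and finally show that the Dirichlet rate is optimal.

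### 4.1. Kernel Estimator

Draw $u_1,\dots,u_m$ independently from the density $q(y)\propto(1+|y|)^{-d-1}$ on $\mathbb R^d$. Run an independent path from each $u_i$ that lies in $\mathcal X$. Set
$$a_i(x)=\frac{\Psi^h_{u_i}(x)}{m\,q(u_i)},\qquad\hat f_m(x)=Z(x)-\sum_{i=1}^ma_i(x)W(u_i).$$
Our estimator is the kernel of $\hat f_m$:
$$\begin{aligned}\hat k_m(x,x')={}&k_\nu(x,x')-\sum_ia_i(x)k_{\nu-1}(u_i,x')-\sum_ia_i(x')k_{\nu-1}(u_i,x)\\&+\sum_{i,j}a_i(x)k_{\nu-2}(u_i,u_j)a_j(x').\end{aligned}\tag{10}$$
It needs no mesh and no matrix inversion. In the Dirichlet setting it uses only the starting points, exit times and exit locations.

**Proposition 4.1 (Positive definiteness and smoothness).** *Almost surely, $\hat k_m$ is strictly positive definite, and the sample paths of $\mathrm{GP}\{0,\hat k_m\}$ are $(\lceil\nu\rceil-1)$ times differentiable.*

*Proof.* The functions $a_i$ are smooth, so $\hat f_m$ has the differentiability of the Matérn process $Z$.

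For distinct points $x_j$, we have $\sum_jv_j\hat f_m(x_j)=\int W\,d\pi$. Here the finite signed measure $\pi$ is the sum of an atomic part and the density $\sum_jv_j\Phi(x_j-\cdot)$. Since $W$ has a positive spectral density, zero variance forces $\pi=0$. Applying $L$ to the density then gives $v_j=0$ for all $j$. ∎

### 4.2. Error Analysis

**Theorem 4.2 (Kernel approximation error rate).** *Let $m\ge2$ and $p\ge1$. Take $h=1/m$ if $d\le4$, and $h=m^{-1/(d-2)}$ if $d\ge5$. Write $\mathcal E_m=\|\hat k_m-k_{\nu,\mathcal B}\|_{L^2(\mathcal X\times\mathcal X)}$.*

*(a) In the Dirichlet setting, $(\mathbb E\mathcal E_m^p)^{1/p}\le C\varepsilon_m$, where $C$ depends only on $p,d,\nu,\kappa$.*

*(b) In the Robin setting, $(\mathbb E\mathcal E_m^p)^{1/p}$ is at most $Cm^{-1/2}$ for $d=2$, and at most $C(\log m/m)^{1/2}$ for $d=3$.*

*(c) In both settings and every dimension, for each compact $K\subset\mathcal X$ and all large $m$,*
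$$\Big(\mathbb E\sup_{K\times K}|\hat k_m-k_{\nu,\mathcal B}|^p\Big)^{1/p}\le Cm^{-1/2}.$$

*In (b) and (c), the constant may also depend on $\mathcal X$ and $c$, and in (c) on $K$.*

Appendix A contains the proof. Since all moments are controlled, the probability of exceeding these rates by a fixed power of $m$ decays faster than any polynomial. Part (c) also transfers the rate $m^{-1/2}$ to the posterior mean and variance on $K$, for any fixed interior design whose exact kernel matrix is invertible. An $L^2$ bound alone does not do this.

To match a prediction error of $n^{-\nu/d}$ from $n$ simulator runs, [10] recommends $m=n^{(2\nu+d)/d}$ paths. In the Dirichlet setting with $d\le3$, part (a) reduces this by a factor of $n$.

### 4.3. Minimax Lower Bound

Consider the Dirichlet setting, and write $k_{\mathcal X}$ for the kernel $k_{\nu,\mathcal B}$ of the domain $\mathcal X$.

An *$m$-path algorithm* chooses starting points $u_1,\dots,u_m\in\mathbb R^d$ in turn. Each choice is a measurable function of earlier observations and an independent random seed. From $u_i$, the algorithm observes the whole trajectory of a fresh Brownian motion up to its exit from $\mathcal X$, which is immediate if $u_i\notin\mathcal X$. It then outputs a kernel $\tilde k$ on the unit cube.

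The algorithm knows $d,\nu,\kappa$ and has unlimited computing power, but it learns about $\mathcal X$ only through these paths. The estimator (10) is an example.

**Theorem 4.3 (Minimax lower bound).** *Let $\mathcal X_0\subseteq(0,1)^d$ be a connected open set containing an open ball $U$. There are $c_0>0$ and $m_0$, depending only on $d,\nu,\kappa,U$, with the following property. For every $m\ge m_0$ and every $m$-path algorithm, one can remove from $\mathcal X_0$ finitely many disjoint closed balls contained in $U$ so that the remaining domain $\mathcal X$ satisfies*
$$\mathbb P\big(\|\tilde k-k_{\mathcal X}\|_{L^2(\mathcal X\times\mathcal X)}\ge c_0\varepsilon_m\big)\ge c_0.$$

Appendix B contains the proof. Together with Theorem 4.2(a), this identifies $\varepsilon_m$ as the minimax rate over all open subsets of the cube, including the logarithm at $d=4$. Up to an arbitrarily slowly vanishing factor, the obstruction persists on a single domain.

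**Corollary 4.4 (Lower bound on a fixed domain).** *Let $\tilde k_m$ be the output of an $m$-path algorithm for each $m$, and let $0<\eta_m\to0$. There is a connected open set $\mathcal X\subset(0,1)^d$, with boundary of class $C^\infty$ except at one point, such that*
$$\mathbb P\big(\|\tilde k_m-k_{\mathcal X}\|_{L^2(\mathcal X\times\mathcal X)}\ge\eta_m\varepsilon_m\big)\ge\eta_m\quad\text{for infinitely many }m.$$
*The volume of $\mathcal X$ is bounded below by a positive constant depending only on $d$.*

Appendix C contains the proof.

The corollary applies to the estimator of [10], because its uniform starting points can be drawn by rejection from the cube. This multiplies the number of paths by a constant, outside an event of exponentially small probability. The failure probability claimed for (1) is polynomially small. Taking $\eta_m=1/\log m$ therefore shows that [10, Theorem 4.4] needs a stronger hypothesis on the boundary whenever $\nu(d-4)>d$. Under its assumption $\nu>d/2$, this includes every $d\ge6$.

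## 5. Faster Approximation on Smooth Domains

On a fixed smooth domain, the rate $m^{-1/2}$ can be beaten in every dimension. We show this by applying symmetric kernel collocation [11] at the simulated points.

Let $\mathcal B$ denote the boundary operator, so that $\mathcal Bg$ is $g|_{\partial\mathcal X}$ or $\partial_ng+cg$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_\nu$, which is $H^\alpha(\mathbb R^d)$ with $\alpha=\nu+d/2$. Draw $u_1,\dots,u_m$ independently and uniformly from $\mathcal X$. In both settings, let $b_i$ be the exit location of an ordinary Brownian motion started at $u_i$.

The $2m$ functionals $g\mapsto Lg(u_j)$ and $g\mapsto\mathcal Bg(b_j)$ are bounded on $\mathcal H$ because $\nu>2$. They are linearly independent because the points are almost surely distinct. Let $\varphi_i$ be the element of $\mathcal H$ of least norm with
$$L\varphi_i(u_j)=0,\qquad\mathcal B\varphi_i(b_j)=\delta_{ij},\qquad j=1,\dots,m.$$
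These functions are obtained by inverting one $2m\times2m$ Gram matrix. Let $\check k_m$ be the kernel of $Z-\sum_i\varphi_i\,\mathcal BZ(b_i)$.

**Theorem 5.1 (Error rate on smooth domains).** *Suppose $\mathcal X$ is connected with $C^\infty$ boundary, and that $c\in C^\infty(\partial\mathcal X)$ in the Robin setting. For every $p\ge1$ there is a constant $C$ such that, for all $m\ge2$,*
$$\big(\mathbb E\|\check k_m-k_{\nu,\mathcal B}\|^p_{L^2(\mathcal X\times\mathcal X)}\big)^{1/p}\le C\Big(\frac{\log m}m\Big)^{\frac12+\frac{\nu-2}d}.$$

*Proof.* Put $Pg=\sum_i\varphi_i\,\mathcal Bg(b_i)$. Define $T,\check T:\mathcal H\to L^2(\mathcal X)$ by $Tg=GLg$ and $\check Tg=g-Pg$. Then $k_{\nu,\mathcal B}$ and $\check k_m$ are the integral kernels of $TT^*$ and $\check T\check T^*$.

Elliptic regularity [15, Chapter 2] gives $\|Tg\|_{H^\alpha(\mathcal X)}\lesssim\|g\|_{\mathcal H}$. By linearity, $Pg$ has the least norm among all $v\in\mathcal H$ with $Lv(u_j)=0$ and $\mathcal Bv(b_j)=\mathcal Bg(b_j)$ for all $j$. A Sobolev extension of $g-Tg$ satisfies these constraints, so $\|Pg\|_{\mathcal H}\lesssim\|g\|_{\mathcal H}$.

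Thus $T$ and $\check T$ map into $H^\alpha(\mathcal X)$ with norms bounded independently of the sample. The embedding $H^\alpha(\mathcal X)\subset L^2(\mathcal X)$ is Hilbert–Schmidt, so
$$\|\check k_m-k_{\nu,\mathcal B}\|_{L^2}\le\|\check T-T\|\big(\|T\|_{\rm HS}+\|\check T\|_{\rm HS}\big)\lesssim\|\check T-T\|\lesssim1.\tag{11}$$

Let $\|g\|_{\mathcal H}\le1$ and $w=\check Tg-Tg$. Then $\|w\|_{H^\alpha(\mathcal X)}\lesssim1$, $Lw(u_j)=0$ and $\mathcal Bw(b_j)=0$. Green's formula applied to $w$ and $Gw$, together with $\|Gw\|_{H^2}\lesssim\|w\|_{L^2}$, gives
$$\|w\|_{L^2(\mathcal X)}\lesssim\|Lw\|_{L^2(\mathcal X)}+\|\mathcal Bw\|_{L^2(\partial\mathcal X)}.$$

We use the following sampling inequality [2, Theorem 4.1]. Let $\Omega\subset\mathbb R^{d'}$ be a bounded Lipschitz domain and let $s>d'/2$. If $v\in H^s(\Omega)$ vanishes on a set of sufficiently small fill distance $\delta$, then $\|v\|_{L^2}\lesssim\delta^s\|v\|_{H^s}$.

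Apply this to $Lw\in H^{\alpha-2}(\mathcal X)$ and, in local charts, to $\mathcal Bw\in H^{\alpha-3/2}(\partial\mathcal X)$. Let $\delta_1$ and $\delta_2$ be the fill distances of $\{u_j\}$ in $\mathcal X$ and of $\{b_j\}$ in $\partial\mathcal X$. When both are small, we obtain
$$\|\check T-T\|\lesssim\delta_1^{\alpha-2}+\delta_2^{\alpha-3/2}.$$

By Green's formula, $b_j$ has surface density $-\partial_n\zeta/|\mathcal X|$, where $-\Delta\zeta=1$ in $\mathcal X$ and $\zeta=0$ on $\partial\mathcal X$. Hopf's lemma bounds this density away from zero. For any $A>0$, a union bound over a net therefore gives
$$\delta_1\lesssim(\log m/m)^{1/d},\qquad\delta_2\lesssim(\log m/m)^{1/(d-1)}$$
with probability at least $1-m^{-A}$. Since $(\alpha-2)/d=1/2+(\nu-2)/d$, the theorem follows by taking $A$ large and using (11) on the exceptional event. ∎

The planar experiments in [10] use $\nu=5/2$, for which (1) is $m^{-5/14}$. Our rates are $m^{-1/2}$ on their T-shaped and holed-rectangle domains, and $(\log m/m)^{3/4}$ on their ring and disk.

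## 6. Conclusion

Reversing the path integral gives an explicit approximation of the BdryMatérn kernel that preserves positive definiteness and Matérn smoothness. For Dirichlet boundaries it is minimax optimal over arbitrary domains in every dimension $d\ge2$.

Several questions remain. In the Robin setting we have no lower bound, and on nonsmooth domains with $d\ge4$ we have proved only the interior estimate. Our estimators do not enforce the boundary condition exactly at finite $m$. Finally, as in [10], we count exactly simulated paths, so the cost of time discretization is not included.

## Appendix A. Proof of Theorem 4.2

We may assume that $p\ge2$ is an integer. Let $\xi_i=\Psi^h_{u_i}W(u_i)/q(u_i)$, viewed in $L^2(\mathcal X;\mathbb H)$. By (9),
$$\hat f_m-f=\big[(Z-f)-\rho_h*(Z-f)\big]-\frac1m\sum_{i=1}^m(\xi_i-\mathbb E\xi_i).\tag{12}$$
The Marcinkiewicz–Zygmund inequality in a Hilbert space gives
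$$\Big(\mathbb E\Big\|\frac1m\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^p\Big)^{1/p}\le C_p\,m^{-1/2}\big(\mathbb E\|\xi_1\|^p\big)^{1/p}.\tag{13}$$
By (4) and (5), it suffices for (a) and (b) to prove the stated rates for all moments of $\|\hat f_m-f\|_2$.

**Estimation of the bias.** For any $F$,
$$F-\rho_h*F=\Big(1-\int\rho_h\Big)F+\int\rho_h(z)\{F-F(\cdot-z)\}\,dz.$$
The function $Z$ is bounded and Lipschitz with values in $\mathbb H$, so it contributes $O(h)$ to the bracket in (12).

Applying (4), coordinatewise in $\mathbb H$ for the second bound, shows that $f$ is bounded and that $\|f\|_{H^1(\mathcal X;\mathbb H)}\lesssim1$. In the Dirichlet setting, its extension by zero has the same norm in $H^1(\mathbb R^d;\mathbb H)$. Hence $\|f-f(\cdot-z)\|_2\lesssim|z|$, and the bracket is $O(h)$ uniformly in $\mathcal X$.

In the Robin setting, the points within distance $|z|$ of $\partial\mathcal X$ have volume $O(|z|)$. Using boundedness there and the $H^1$ bound elsewhere gives $\|f-f(\cdot-z)\|_2^2\lesssim|z|$. The bracket is then $O(h^{1/2})$.

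**Proof of (a).** Define
$$V(h)=\begin{cases}1,&d=2,3,\\ \log(2/h),&d=4,\\ h^{4-d},&d\ge5.\end{cases}\tag{14}$$
The Fourier transform of $\Phi_h$ is $O\big((1+h|\omega|)^{-d}(\kappa^2+|\omega|^2)^{-1}\big)$. Hence $\|\Phi_h\|^2_{L^2(\mathbb R^d)}\lesssim V(h)$.

The function $\Psi_u^h$ is a translate of $\Phi_h$ multiplied by a number in $[0,1]$. For $|u|\le2\sqrt d+2$, the density $q(u)$ is bounded below. For larger $|u|$, we have $\sup_{\mathcal X}\Psi^h_u\le\Phi(|u|/2)\lesssim q(u)$. Thus $\|\xi_1\|_2\lesssim V(h)^{1/2}$ surely.

Equations (12) and (13) now bound the error by a constant times $h+\{V(h)/m\}^{1/2}$. This is $O(\varepsilon_m)$ for the chosen $h$.

**Proof of (b).** Starting points outside $\mathcal X$ are handled as in (a). For $u\in\mathcal X$, put $\mu(dt)=e^{-\kappa^2t}d\ell_t$, and let $|\mu|$ be its total mass. Ordering the $p$ integration times and using the Markov property gives Khasminskii's inequality: for $g\ge0$,
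$$\sup_y\mathbb E_y\Big(\int g(B_t)\,\mu(dt)\Big)^p\le p!\,\Big(\sup_y\mathbb E_y\int g(B_t)\,\mu(dt)\Big)^p.\tag{15}$$
In particular, (6) shows that all moments of $|\mu|$ are bounded, in any dimension.

Let $\Theta(z)=(h+|z|)^{1-d}e^{-\kappa|z|/2}$ and $J=\Theta*\Theta$. By (3), $\Phi_h+|\nabla\Phi_h|\lesssim\Theta$. Therefore
$$\|\Psi_u^h\|_{L^2}^2\lesssim\iint J(B_t-B_s)\,\mu(ds)\mu(dt)\le2\int A_s\,\mu(ds),$$
where
$$A_s=\int_s^\infty e^{-\kappa^2(t-s)}J(B_t-B_s)\,d\ell_t.$$

We have $J\le\|\Theta\|_{L^2}^2\lesssim\Gamma(h)$. Convolving the two singularities $|z|^{1-d}$ also gives $J(z)\lesssim\Gamma(|z|)$ for $|z|\le\sqrt d$. By (6),
$$M:=\sup_{y,z\in\overline{\mathcal X}}\mathbb E_y\int J(B_t-z)\,\mu(dt)\lesssim\sup_{y,z\in\overline{\mathcal X}}\int\Gamma(|y-b|)\,\Gamma(h\vee|z-b|)\,dS(b).$$
On a Lipschitz boundary, $S(\mathbb B(y,s))\lesssim s^{d-1}$. The region $|y-b|\le h$ thus contributes $O(h^{d-1}\Gamma(h)^2)$, which is $O(1)$ for $d\le3$. By Cauchy–Schwarz, the rest is at most $\sup_z\int\Gamma(h\vee|z-b|)^2\,dS(b)$. Hence $M\lesssim1$ for $d=2$, and $M\lesssim\log(2/h)$ for $d=3$.

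By the strong Markov property and (15), the optional projection of $A_s^{2p}$ is at most $(2p)!\,M^{2p}$. Hölder's inequality then gives
$$\mathbb E\Big(\int A_s\,\mu(ds)\Big)^p\le\big(\mathbb E|\mu|^{2p-1}\big)^{1/2}\Big(\mathbb E\int A_s^{2p}\,\mu(ds)\Big)^{1/2}\lesssim M^p.$$
The total error is therefore of order $h^{1/2}+\{(1+M)/m\}^{1/2}$. Taking $h=1/m$ proves (b).

**Proof of (c).** Let $3\delta=\mathrm{dist}(K,\partial\mathcal X)$, let $K'$ be the closed $\delta$-neighborhood of $K$, and suppose $h<\delta$. By (8), the bracket in (12) vanishes on $K'$.

By (3), $\sup_{K'}|\Psi_u^h|/q(u)\lesssim1+|\mu|$, where $|\mu|$ is read as zero if no reflecting path is run. Applying (13) in $L^2(K';\mathbb H)$ gives the rate $m^{-1/2}$ for $\hat f_m-f$ in that norm.

Finally, $L(\hat f_m-f)=0$ near $K'$. Equation (8) with $\rho_\delta$ gives
$$\sup_K\|\hat f_m-f\|_{\mathbb H}\le\|\rho_\delta\|_{L^2}\,\|\hat f_m-f\|_{L^2(K';\mathbb H)}.$$
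The pointwise analogue of (5) completes the proof. ∎

## Appendix B. Proof of Theorem 4.3

We place $N\asymp m$ tiny candidate holes in $U$, each present with probability $1/2$. The paths are likely to miss at least half of them, and the missed holes leave an uncertainty of order $\varepsilon_m$ in the kernel.

**Step 1: Construction.** Write $U=\mathbb B(z_0,2R)$. Fix a closed cube $K$ centered at $z_0$, so small that $\operatorname{diam}K\le R$ and $\Phi(\operatorname{diam}K)\ge4\Phi(R)$. For a large $d$th power $N$, split $K$ into $N$ cubes $K_j$ with side $\lambda$ and centers $z_j$.

For a small constant $\beta>0$, put $a=\beta/N$ and define $r$ by $\Phi(r)=1/a$. By (3), $r\asymp a^{1/(d-2)}$ when $d\ge3$, and $r$ is exponentially small in $N$ when $d=2$. Hence $r<\lambda/8$ for large $N$. In Steps 1 and 2, implied constants depend on neither $\beta$ nor $N$.

Let $D_j=\overline{\mathbb B}(z_j,r)$. For $\theta\in\{0,1\}^N$, set
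$$\mathcal X_\theta=\mathcal X_0\setminus\bigcup_{j:\theta_j=1}D_j,\qquad\mathcal X_*=\mathcal X_0\setminus\bigcup_jD_j.$$
Let $\gamma_j$ be the hitting time of $D_j$ by free Brownian motion. Optional stopping gives
$$v_j(x):=\mathbb E_xe^{-\kappa^2\gamma_j}=\min\{1,a\Phi(x-z_j)\}.$$
If $x\in[0,1]^d$ and $|x-z_l|\ge\lambda/4$, then (3) gives $\Phi(x-z_l)\lesssim\Phi(x-y)$ for all $y\in K_l$. Averaging over $K_l$ and summing,
$$\sum_{l:\,|x-z_l|\ge\lambda/4}v_l(x)\lesssim a\lambda^{-d}\int\Phi\lesssim\beta.\tag{16}$$
We will use the following subsets of $\mathcal X_*$:
$$A=\{x\in K:|x-z_l|\ge\lambda/4\text{ for all }l\},\qquad A_j=\{x\in K\setminus D_j:|x-z_l|\ge\lambda/4\text{ for all }l\ne j\}.$$
We have $A\subset A_j$, and $A$ covers at least half of each $K_l$.

**Step 2: The effect of one hole.** Fix $j$, and fix $\theta$ with $\theta_j=0$. Write $X=\mathcal X_\theta$ and $X'=X\setminus D_j$. Let $\tau$ be the exit time from $X$, and put
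$$t_X(x)=G_X1(x)=\kappa^{-2}\big(1-\mathbb E_xe^{-\kappa^2\tau}\big).$$
There is a constant $t_0>0$ with $t_{\mathcal X_0}\ge t_U\ge2t_0$ on $K$. Also $t_X\ge t_{\mathcal X_0}-\kappa^{-2}\sum_{l\ne j}v_l$. For small $\beta$, (16) therefore gives $t_X\ge t_0$ on $A\cup D_j$.

The strong Markov property gives
$$t_X(x)-t_{X'}(x)=\mathbb E_x\big[e^{-\kappa^2\gamma_j}t_X(B_{\gamma_j});\ \gamma_j<\tau\big].$$
With $g(x)=\mathbb E_x[e^{-\kappa^2\gamma_j};\ \gamma_j<\tau]$, it follows that
$$t_0\,g\le t_X-t_{X'}\le\kappa^{-2}v_j.\tag{17}$$

We claim that $g\ge v_j/2$ on $A_j$. A path leaves $X$ either through $\partial\mathcal X_0$ or through another hole. Hence, for $x\in A_j$,
$$v_j(x)-g(x)\le\mathbb E_x\big[e^{-\kappa^2\tau}v_j(B_\tau)\big]\le a\Phi(R)+\sum_{l\ne j}v_l(x)\sup_{D_l}v_j.\tag{18}$$
The first term is at most $v_j(x)/4$ by the choice of $K$.

For the sum, (3) gives $\sup_{D_l}v_j\lesssim v_l(z_j)$. One of the distances $|x-z_l|$ and $|z_l-z_j|$ is at least $|x-z_j|/2$, so $\min\{v_l(x),v_l(z_j)\}\lesssim v_j(x)$. Consequently,
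$$v_l(x)\,v_l(z_j)\lesssim v_j(x)\{v_l(x)+v_l(z_j)\}.$$
By (16), the sum in (18) is at most $C\beta v_j(x)$. We now fix $\beta$ small enough that $C\beta\le1/4$, which proves the claim.

**Step 3: The effect on the kernel.** The difference $(k_X-k_{X'})(x,x')$ equals
$$\iint\big[(G_X-G_{X'})(x,y)\,G_X(x',y')+G_{X'}(x,y)\,(G_X-G_{X'})(x',y')\big]\,k_{\nu-2}(y,y')\,dy\,dy'.$$
Here $G_X\ge G_{X'}\ge0$, and $k_{\nu-2}$ lies between two positive constants on the unit cube. Step 2 thus gives
$$v_j(x)1_{A_j}(x)1_A(x')\lesssim(k_X-k_{X'})(x,x')\lesssim v_j(x)+v_j(x').\tag{19}$$

Put $\delta^2=a^2V(r)$, with $V$ as in (14). Integration in polar coordinates gives
$$\int_{\mathbb R^d}v_j^2\lesssim r^d+a^2\int_{|x|>r}\Phi^2\lesssim\delta^2.$$

For the reverse bound, note that $v_j$ varies by at most a constant factor on each $K_l$ with $l\ne j$. The set $A_j$ covers half of each such cube and all of $K_j\setminus D_j$. Moreover, $K$ contains an orthant of $\mathbb B(z_j,s_0)$, where $s_0$ is half the side of $K$. Hence, for large $N$,
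$$\int_{A_j}v_j^2\gtrsim\int_{K\setminus D_j}v_j^2\gtrsim a^2\int_r^{s_0}\Gamma(s)^2s^{d-1}\,ds\gtrsim\delta^2.$$
Both outer functions in (19) therefore have norm of order $\delta$ in $L^2(\mathcal X_*\times\mathcal X_*)$. Finally,
$$N\delta^2\asymp V(r)/N\asymp\varepsilon_N^2.\tag{20}$$

**Step 4: Untouched holes.** Draw $\theta$ uniformly from $\{0,1\}^N$ and run the algorithm on $\mathcal X_\theta$. Let $I$ be the set of indices $j$ for which some observed path, endpoints included, meets $D_j$.

The function $\Gamma(|\cdot-z_l|)$ is positive and harmonic on the unit cube away from $z_l$. By optional stopping, a path from $x\in\mathcal X_0$ meets $D_l$ before leaving $\mathcal X_0$ with probability at most
$$\min\{1,\Gamma(|x-z_l|)/\Gamma(r)\}\lesssim v_l(x).$$
At most one center lies within distance $\lambda/4$ of $x$, so (16) gives $\sum_lv_l(x)\lesssim1$. A path started outside $\mathcal X_0$ meets no $D_l$.

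Conditioning on $\theta$ and the past at each step, we get $\mathbb E|I|\le C_1m$, with $C_1$ independent of $N$. Let $N$ be the smallest $d$th power with $N\ge4C_1m$. Then $N\asymp m$ and $\mathbb P(|I|\le N/2)\ge1/2$.

Now fix the seed and the driving Brownian motions. Changing coordinates of $\theta$ outside $I$ changes no observed path, by induction on the steps. It therefore changes neither $I$ nor $\tilde k$. So, conditionally on the seed, the driving motions, $I$ and $(\theta_j)_{j\in I}$, the output $\tilde k$ is fixed and the remaining coordinates are independent fair bits. Write $\mathbb E'$ for this conditional expectation.

**Step 5: The remaining uncertainty.** Work on the event $|I|\le N/2$. Let $Y=\|\tilde k-k_{\mathcal X_\theta}\|$, with the norm of $L^2(\mathcal X_*\times\mathcal X_*)$. We may assume that $Y$ is finite.

The variables $1-2\theta_j$, $j\notin I$, are centered and orthonormal. Each coefficient $\mathbb E'[(1-2\theta_j)k_{\mathcal X_\theta}]$ is half an average of differences of the form (19). Bessel's inequality and the pointwise lower bound in (19) give
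$$\mathbb E'Y^2\ge\sum_{j\notin I}\big\|\mathbb E'[(1-2\theta_j)k_{\mathcal X_\theta}]\big\|^2\gtrsim N\delta^2.$$

By the upper bound in (19), changing one bit changes $Y$ by $O(\delta)$. McDiarmid's inequality then gives $\mathbb E'(Y-\mathbb E'Y)^4\lesssim(N\delta^2)^2$, and so $\mathbb E'Y^4\lesssim(\mathbb E'Y^2)^2$. By the Paley–Zygmund inequality, the event $Y^2\ge\mathbb E'Y^2/2$ has conditional probability bounded below by a positive constant.

Together with (20), this gives $\mathbb P(Y\ge c_0\varepsilon_m)\ge c_0$ for the random $\theta$. The same inequality then holds for at least one fixed $\theta$. Since $\mathcal X_*\subseteq\mathcal X_\theta$, the theorem follows. ∎

## Appendix C. Proof of Corollary 4.4

Let $\mathcal X_0$ be the ball of radius $1/4$ at the center of the cube, and fix $z_*\in\partial\mathcal X_0$. We perforate $\mathcal X_0$ in stages that accumulate at $z_*$, starting with $s_1=1/8$.

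Given $\mathcal X_{i-1}$ and $s_i$, choose a ball $U_i$ whose closure lies in $\mathcal X_{i-1}\cap\mathbb B(z_*,s_i)$. Let $c_i$ be the constant of Theorem 4.3 for $U_i$. Choose $m_i\ge i$ large enough that the theorem applies and $\eta_{m_i}\le c_i/2$. Perforating $\mathcal X_{i-1}$ inside $U_i$ gives a domain $\mathcal X_i$ on which the error of $\tilde k_{m_i}$ is at least $c_i\varepsilon_{m_i}$ with probability at least $c_i$.

Consider open sets $X$ with $\mathcal X_i\setminus\overline{\mathbb B}(z_*,s)\subseteq X\subseteq\mathcal X_i$. As $s\to0$, the following hold uniformly over such $X$.

1. The runs on $X$ and on $\mathcal X_i$, with the same seed and driving motions, coincide with probability tending to one. Indeed, points are polar for $d\ge2$, so each path started in $\mathcal X_i$ almost surely stays at positive distance from $z_*$. The other paths are trivial in both runs.
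2. We have $\|k_{\mathcal X_i}-k_X\|_{L^2}\to0$. The argument for the upper bound in (19) applies with $v_j$ replaced by $\min\{1,\Phi(\cdot-z_*)/\Phi(s)\}$, which tends to zero in $L^2$.
3. For the run on $\mathcal X_i$, the error over $(\mathcal X_i\setminus\overline{\mathbb B}(z_*,s))^2$ increases to the error over $\mathcal X_i^2$.

We can therefore choose $0<s_{i+1}<\min\{s_i/2,\mathrm{dist}(z_*,U_i)\}$ so that, on every such $X$ with $s=s_{i+1}$, the error is at least $c_i\varepsilon_{m_i}/2$ with probability at least $c_i/2$.

Set $\mathcal X=\bigcap_i\mathcal X_i$. The removed balls are disjoint and accumulate only at $z_*\notin\mathcal X_0$. Hence $\mathcal X$ is open and connected, its boundary is smooth away from $z_*$, and it contains $\mathcal X_0\setminus\mathbb B(z_*,1/8)$. For every $i$, it lies between $\mathcal X_i\setminus\overline{\mathbb B}(z_*,s_{i+1})$ and $\mathcal X_i$. The claimed inequality thus holds at every $m=m_i$. ∎
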